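# The number of recurrent events needed for variable selection in the joint frailty model: a sharp threshold for normal covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Oracle properties in the joint frailty model of recurrent and terminal events have been stated for a number of relevant covariates that grows like a power of the sample size $n$. We determine how many recurrences such growth requires. Suppose that censoring is independent and that there are polynomially many independent standard normal covariates. Let a sparse set of $q$ of them affect the recurrences only, each with a fixed coefficient $a$. If the cohort experiences at most $n^\zeta$ recurrences, then no method selects this set consistently over all its possible positions once

$$q\ge(1+\epsilon)\,\frac{2\zeta^2}{9a^2}\,\frac{(\log n)^3}{(\log\log n)^2}.$$

This bound holds for all baseline hazards, and also for bounded i.i.d. covariates of unit variance. For normal covariates, normal frailty and baseline hazards of fixed, comparable shapes, an explicit estimator attains the constant at a suitable baseline level. With normal covariates, $O(n)$ recurrences and $q\to\infty$, no estimator is uniformly root-$n$ consistent, even when the support is known. These results come from a general threshold. For comparable baseline hazards, it is governed by the distance from the recurrent-event coefficient vector to the segment joining zero and the terminal-event coefficient vector.

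## 1 Introduction

Patients in long-term clinical studies may be readmitted or relapse several times, and death ends this sequence. The joint frailty model of Liu, Wolfe and Huang (2004) describes both processes by proportional hazards submodels that share a random effect. Health records supply many candidate covariates, so one has to decide which of them belong in each submodel.

Han et al. (2020) approached this problem with an approximate information criterion. Another tool is Broken Adaptive Ridge (BAR) regression, which has been analysed for linear models (Dai et al., 2018), Cox models (Kawaguchi et al., 2020) and high-dimensional autoregressions (Cubadda et al., 2026). Chan et al. (2024) brought BAR to the joint frailty model. Their Theorem 1 states selection consistency and root-$n$ normality when the non-zero coefficients stay bounded away from zero. Their rate condition allows the number of these coefficients to be as large as $o(n^{1/4})$.

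That theorem assumes a bounded covariate vector and a well-conditioned information matrix. Related theory also restricts the linear predictor. Reeder et al. (2023) bound the $\ell_1$ norm of the parameter in a frailty illness-death model, and Lee et al. (2024) bound its Euclidean norm in Poisson regression. Lerasle and Roche (2026) study the Poisson maximum likelihood estimator under a normal design, without frailty.

The closest lower bounds that we know are those of Wainwright (2009) for support recovery in linear models, and of Jiang et al. (2015) for Poisson models with linear intensities and limited total intensity. In logistic regression with rare events, H. Wang (2020) showed that precision is governed by the number of cases. To our knowledge, the number of recurrences that selection requires has not been determined.

Our motivation is the event count in the data of Chan et al. (2024). Their intensive care cohort has 1153 recurrences among 2822 patients, and the simulations for which they report it average at most three per subject. With $q$ independent standardized covariates of fixed effect, however, the linear predictor has variance of order $q$. A few subjects then account for nearly all recurrences, and the frailty limits what any one subject can reveal. We ask how far the oracle properties can be extended, by any method, to cohorts with a limited number of recurrences.

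We make four contributions.

- **First**, we bound from below the number of recurrences needed for selection. The bound covers normal covariates and bounded i.i.d. covariates, under independent censoring and arbitrary baseline hazards.
- **Second**, for normal covariates we give the corresponding bound for estimating a single coefficient.
- **Third**, we construct an estimator that matches the leading constants on the logarithmic scale in the scenarios of Section 3. It requires normal covariates with known covariance, normal frailty and comparable baseline hazards.
- **Fourth**, we identify the role of the terminal event in that setting. Death removes the cost of covariates that act equally on both hazards.

Section 2 gives the model, the estimator and the theorems. Section 3 evaluates the threshold in three scenarios, and Section 4 discusses the scope of the results. The theorems are proved in the appendices.

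## 2 Model and Methods

### 2.1 Notation, model and likelihood

There are $n$ independent subjects. Subject $i$ has a covariate vector $Z_i\in\mathbb R^d$ with $d\ge2$, used in both submodels, a frailty $u_i$, a censoring time $C_i$ and a terminal time $D_i$. We observe $Z_i$, $Y_i=\min(C_i,D_i)$, $\delta_i=I(D_i\le C_i)$ and the times of the $N_i$ recurrences in $[0,Y_i]$. The two hazards are

$$r_i(t)=r_0(t)\exp(\beta_1^\top Z_i+u_i),\qquad h_i(t)=h_0(t)\exp(\beta_2^\top Z_i+\gamma u_i).\tag{2.1}$$

Let $R_0$ and $H_0$ be the cumulative baseline hazards, and let $S_l$ be the support of $\beta_l$. We drop the subscript $i$ for a generic subject and write $\eta_l=\beta_l^\top Z$.

The terminal time solves $H_0(D)e^{\eta_2+\gamma u}=\mathcal E$, where $\mathcal E$ is standard exponential, with $D=\infty$ if there is no solution. Put $\xi=\log\mathcal E-\gamma u$. Then

$$H_0(Y)=\min\{H_0(C),e^{\xi-\eta_2}\},\qquad N\mid Z,u,C,\mathcal E\sim\text{Poisson}(e^L),\qquad L=\eta_1+u+\log R_0(Y).\tag{2.2}$$

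For the lower bounds we also reveal $O=(Z,C,\xi)$. This determines $(Y,\delta)$, and its law is free of $\beta_1$. Given $(O,N)$, the recurrence times are an ordered sample from the density $r_0/R_0(Y)$ on $[0,Y]$, which is also free of $\beta_1$. The likelihood for $\beta_1$ is therefore a product of terms

$$P(N=m\mid O)=\int\frac{\exp(mx-e^x)}{m!}\,f\{x-\eta_1-\log R_0(Y)\mid\xi\}\,dx.\tag{2.3}$$

Here $f(u\mid\xi)\propto f_\phi(u)g(\xi+\gamma u)$, where $f_\phi$ is the frailty density and $g(x)=\exp(x-e^x)$.

We distinguish the total number of recurrences from the number of subjects who have any:

$$M=\sum_iN_i,\qquad K=\sum_iI(N_i\ge1),\qquad \pi=P(N\ge1).$$

### 2.2 The threshold function

For $1\le k\le n$, let $t_k=\sqrt{2\log(n/k)}$ and $T=t_1=\sqrt{2\log n}$. Define

$$\Psi(\sigma,k)=\int_{t_k}^T\max(\sigma,x)\,dx=\max\Big(1,\frac\sigma T\Big)\Big[\log k+\tfrac12\{\min(\sigma,T)-t_k\}_+^2\Big].\tag{2.4}$$

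We shall show that $\Psi(\sigma,k)$ is the size of $\log M$ when $k$ subjects have recurrences and the upper tail of $L$ has scale $\sigma$. The change of form at $\sigma=T$ is the freezing transition of the random energy model (Derrida, 1981; Ben Arous et al., 2005).

For $0\le\nu\le1$,

$$(1-\sqrt\nu)\Psi(\sigma,k)\le\Psi(\sigma,k^{1-\nu})\le(1-\nu)\Psi(\sigma,k).\tag{2.5}$$

In particular, $\Psi(\sigma,k')\sim\Psi(\sigma,k)$ whenever $\log k'\sim\log k$.

With $\Sigma=\mathrm{Cov}(Z)$ and $\|v\|_\Sigma^2=v^\top\Sigma v$, the relevant scale is

$$\sigma_*=\min_{0\le\lambda\le1}\|\beta_1-\lambda\beta_2\|_\Sigma .$$

### 2.3 A variable selection and estimation procedure

Let $\omega(m)=1+1/2+\dots+1/m$, with $\omega(0)=0$, and let $\kappa=r_0H_0/(R_0h_0)$. Define

$$\widehat\beta_1=\frac1K\sum_{i=1}^n\big\{\Sigma^{-1}Z_i\,\omega(N_i)+I(N_i\ge1)\,\delta_i\,\kappa(Y_i)\,\beta_2\big\},\tag{2.6}$$

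with $\widehat\beta_1=0$ if $K=0$. When the non-zero entries of $\beta_1$ are at least $a$ in absolute value, we select

$$\widehat S_1=\{j:|\widehat\beta_{1j}|>a/2\},\qquad \widehat S_2=\Big\{j:\Big|\frac1n\sum_i(\Sigma^{-1}Z_i)_j\,\delta_i\Big|>2\sqrt{\frac{\log(nd)}n}\Big\}.$$

The second term of (2.6) vanishes outside $S_2$. Hence $S_2$ and $S_1\setminus S_2$ can be estimated without knowing $\beta_2$, $\gamma$, $\phi$ or the baseline hazards: threshold the first term and remove $\widehat S_2$. To estimate $S_1\cap S_2$, the procedure uses $\beta_2$ and $\kappa$. Our lower bounds allow every procedure this knowledge.

The use of Gaussian integration by parts to estimate a regression direction goes back to Stein (1981) and Brillinger (1983). Here the harmonic weights $\omega$ also recover the scale.

### 2.4 Limits of the oracle properties

All quantities may depend on $n$ unless they are called fixed. The constant $c_0\ge1$ is fixed, and so is $\epsilon\in(0,1)$. We use the following conditions.

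**A1.** The variables $Z,u,C,\mathcal E$ are independent, and $0<C\le\tau$. The hazards $r_0,h_0$ are positive and integrable on $[0,\tau]$. Either $u\sim N(0,\phi^2)$ or $e^u\sim\Gamma(1/\phi,1/\phi)$. The parameters $\phi>0$ and $\gamma\in\mathbb R$ are fixed.

**A2.** $Z\sim N(0,\Sigma)$ with $I\preceq\Sigma\preceq c_0I$.

**A3.** The baseline hazards are comparable: $\rho/c_0\le r_0/h_0\le c_0\rho$ for some level $\rho>0$.

**A4.** The frailty is normal, $\rho\le1$, and $h_0$, $r_0/\rho$ and the law of $C$ are fixed. The entries of $\beta_1,\beta_2$ are at most $c_0$ in absolute value. Moreover,

$$\sigma_*\ge T/c_0,\qquad P\{\eta_1-(\eta_2)_+>\sigma_*\}\ge n^{-o(1)}.$$

The last inequality holds if $\|\beta_2\|_\Sigma\le n^{o(1)}\sigma_*$. It also holds, whatever the size of $\beta_2$, if $\eta_1$ or $\eta_1-\eta_2$ is uncorrelated with $\eta_2$. Both facts are checked in Appendix III.

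The lower bounds do not use A4. We say that the model has **spread at least $\sigma$**, where $\sigma>0$, if A1 and one of the following hold:

(a) A2 holds and $\min_{\lambda\in\mathbb R}\|\beta_1-\lambda\beta_2\|_\Sigma\ge\sigma$.

(b) A2 and A3 hold and $\sigma_*\ge\sigma$.

(c) The coordinates of $Z$ are i.i.d. with a fixed bounded law of variance one. The vector $\beta_1$ has exactly $q$ non-zero entries outside $S_2$, all equal to $\sigma/\sqrt q$, and $q/\log n\to\infty$.

**Theorem 1 (Lower bound for selection).** *Let $\mathcal F$ be a finite set of values of $\beta_1$ with distinct supports, all other parameters being common and known. Suppose that every member has spread at least $\sigma$, where $\sigma\le n$. Put $k=\log|\mathcal F|/\log n$, and suppose that $k\to\infty$ and $k\le n$. Then every selection procedure $\widehat S$ satisfies*

$$\frac1{|\mathcal F|}\sum_{\beta_1\in\mathcal F}P_{\beta_1}\big\{\widehat S=S_1,\ \log M\le(1-\epsilon)\Psi(\sigma,k)\big\}\to0 .$$

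**Theorem 2 (Lower bound for estimation).** *Let all parameters be known except one coefficient $\beta_{1j}$. Let it range over an interval $\mathcal I$ of fixed positive length, on which the spread is at least $\sigma$ in sense (a) or (b). For every estimator $\widetilde\beta$ and every fixed $b>0$, the following hold.*

*(1) For fixed $0<\alpha\le1$,*

$$\inf_{\beta_{1j}\in\mathcal I}P\big\{|\widetilde\beta-\beta_{1j}|\le bn^{-\alpha/2},\ \log M\le(1-\epsilon)\Psi(\sigma,n^\alpha)\big\}\to0 .$$

*(2) If $\sigma\to\infty$, then*

$$\inf_{\beta_{1j}\in\mathcal I}P\big\{|\widetilde\beta-\beta_{1j}|\le bn^{-1/2},\ \log(M/n)\le\tfrac12(1-\epsilon)\min(\sigma,T)^2\big\}\to0 .$$

Call a sequence $k$ **admissible** if $k\to\infty$ and $k\le n^{1-c_1}$ for some fixed $c_1>0$.

**Theorem 3 (Attainment).** *Assume A1–A4. Let $b=b_n>0$ be such that*

$$k=\frac{\sigma_*^2\log(nd)}{b^2\log n}$$

*is admissible, and let $\mathcal A=\{\|\widehat\beta_1-\beta_1\|_\infty<b/2\}$. Then:*

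*(1) $P\{\mathcal A^c,\ \log M\ge(1+\epsilon)\Psi(\sigma_*,k)\}\to0$.*

*(2) For some choice of the level $\rho\le1$, $P\{\mathcal A,\ \log M\le(1+\epsilon)\Psi(\sigma_*,k)\}\to1$.*

*(3) If the non-zero entries of $\beta_2$ are bounded away from zero and $(1+|S_2|)\log(nd)=o(n)$, then $P(\widehat S_2=S_2)\to1$.*

For $b=a$, the event $\mathcal A$ implies $\widehat S_1=S_1$. Part (1) says that the procedure succeeds whenever the number of recurrences exceeds the threshold. Part (2) says that success does occur just above it.

## 3 Three Scenarios

Throughout this section A1 holds and, unless stated otherwise, $Z\sim N(0,I)$. Fix $a>0$, $\theta\in\mathbb R$ and $c\in(0,1)$. Let $\beta_2$ have bounded entries, and suppose that

$$n^c\le d\le n^{1/c},\qquad |S_2|\le d/2,\qquad q\le\min(n,d)^{1-c}.$$

We consider the family

$$\mathcal F_\theta=\{\theta\beta_2+a\mathbf 1_A:\ A\cap S_2=\emptyset,\ |A|=q\}.$$

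The covariates in $A$ affect the recurrences only. We have $\log|\mathcal F_\theta|\asymp q\log n$, and every member has spread at least $a\sqrt q$ in sense (a).

By the **regular case** we mean that the frailty is normal, A3 holds, and $h_0$, $r_0/\rho$ and the censoring law are fixed. This includes baseline shapes that are piecewise constant or linear and bounded away from zero.

### 3.1 Scenario 1: Polynomially many recurrences

**Corollary 1.** *Fix $\zeta>0$ and let*

$$q^*=\frac{2\zeta^2}{9a^2}\,\frac{(\log n)^3}{(\log\log n)^2}.$$

*(1) If $q\ge(1+\epsilon)q^*$, then for every procedure the average over $\mathcal F_\theta$ of $P(\widehat S=S_1,\ M\le n^\zeta)$ tends to zero. The same holds when the covariates are i.i.d. with a fixed bounded law of variance one.*

*(2) In the regular case, let $\theta\in\{0,1\}$ and $\log n\le q\le(1-\epsilon)q^*$. Then there is a level $\rho$ for which $P(\widehat S_1=S_1,\ M\le n^\zeta)\to1$ uniformly over $\mathcal F_\theta$.*

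*Proof.* In Theorem 1 we have $k\asymp q$. For $\theta\in\{0,1\}$ we have $\sigma_*=a\sqrt q$, so $k\asymp q$ in Theorem 3 with $b=a$ as well. If $q\sim xq^*$ for fixed $x>0$, then $a\sqrt q>T$ eventually, and

$$\Psi(a\sqrt q,k)=a\sqrt q\,(T-t_k)\sim\frac{a\sqrt q\,\log q}{\sqrt{2\log n}}\sim\sqrt x\,\zeta\log n .$$

Since $\Psi$ is nondecreasing in both arguments, Theorems 1 and 3(2) give the claims. By symmetry, the same $\rho$ serves every set $A$. ∎

For $\theta=0$, and under the conditions of Theorem 3(3), both supports are then found without knowledge of $\beta_2$, the frailty parameters or the baseline hazards. The terminal submodel may contain $o(n/\log n)$ covariates, while the recurrent submodel is limited to $q^*$.

### 3.2 Scenario 2: A bounded number of recurrences per subject

Let $A$ be known, and let one coefficient $\beta_{1j}$ with $j\in A$ range over $[a,2a]$.

**Corollary 2.** *(1) If $q\to\infty$, however slowly, then for every estimator and every fixed $b>0$,*

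$$\inf_{\beta_{1j}}P\big(|\widetilde\beta-\beta_{1j}|\le b/\sqrt n,\ M\le bn\big)\to0 .$$

*(2) In the regular case, let $\theta=0$ and $a^2q\sim s\log n$ for fixed $s>0$. Put*

$$\alpha(s)=\begin{cases}1-s/8,&s\le2,\\[2pt] \sqrt{2/s}-1/(2s),&s\ge2.\end{cases}$$

*If $\alpha(s)<\alpha\le1$, then $\inf_{\beta_{1j}}P(|\widetilde\beta-\beta_{1j}|\le n^{-\alpha/2},\ M\le n)$ tends to zero for every estimator and every $\rho$. If $0<\alpha<\alpha(s)$, it tends to one for the estimator (2.6) and a suitable $\rho$.*

*Proof.* Part (1) follows from Theorem 2(2).

By (2.4), $\Psi(\sqrt{s\log n},n^\alpha)/\log n$ is continuous in $(s,\alpha)$, strictly increasing in $\alpha$, and equal to one at $\alpha(s)$. Theorem 2(1) therefore gives the first half of (2).

For the second half, take $\alpha<\alpha'<\alpha(s)$ and choose $\rho$ so that $n\pi=n^{\alpha'}$ at $\beta_{1j}=a$. Moving $\beta_{1j}$ within $[a,2a]$ changes $L$ by at most $2aT$, outside an event of probability $O(n^{-4})$. Hence $n\pi=n^{\alpha'+o(1)}$ on the whole interval. Lemmas 5(i) and 6 in the appendices now apply. ∎

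The information condition of Chan et al. (2024) fails in this scenario. By Lemmas 2(ii) and 4, if $M=O_p(n)$ and $q\to\infty$, the information per subject about each recurrent-event coefficient tends to zero.

### 3.3 Scenario 3: Diverging numbers of shared and unshared covariates

**Corollary 3.** *In the regular case, let $q\ge\log n$. Suppose that $\|\beta_2\|^2=O(q)$ or that $\theta\in\{0,1\}$. Then Theorems 1 and 3 give the same threshold for selection in $\mathcal F_\theta$, namely*

$$\log M\sim\Psi(\sigma_*,q),\qquad \sigma_*^2=a^2q+\operatorname{dist}(\theta,[0,1])^2\,\|\beta_2\|^2 .$$

*For $q\sim n^\alpha$ with fixed $\alpha>0$, the threshold is $(1-\sqrt{1-\alpha})\,\sigma_*\sqrt{2\log n}$.*

*Proof.* The formula for $\sigma_*$ follows from orthogonality, and it gives $\sigma_*^2\asymp q$. Thus $k\asymp q$ both in Theorem 1, used with sense (b), and in Theorem 3, used with $b=a$. Apply (2.5) and (2.4). ∎

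Selecting $n^\alpha$ covariates that affect only the recurrences therefore requires $\exp\{\Theta(n^{\alpha/2}\sqrt{\log n})\}$ recurrences. Under the conditions of the corollary, shared covariates leave the threshold unchanged when $0\le\theta\le1$, because the subjects whose recurrence rate they raise also die sooner. They increase $\sigma_*$ when they act more strongly on recurrences than on death, or in the opposite direction.

## 4 Discussion and Conclusion

For the designs studied here, the conclusions of the oracle theorem of Chan et al. (2024) cannot be extended to polynomially many recurrence-only covariates of fixed effect, unless the cohort experiences superpolynomially many recurrences. No change of penalty, initial value or screening rule avoids this.

The frailty enters both lower bounds. It reduces the number of distinguishable counts below $e^m$ to order $m$ (Lemma 3). It also makes the information depend on the number of subjects with recurrences (Lemma 4). Without frailty, the information per subject about $\beta_{1j}$ would be $\mathbb E(Z_j^2N)$, which counts every recurrence.

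The results have three restrictions.

- They concern the recurrences that occur under independent censoring. They do not cover censoring that depends on the covariates, or follow-up that stops after a set number of recurrences.
- Sharpness is proved only for normal covariates with known covariance. Selection within $S_2$ uses $\beta_2$ and $\kappa$, and we have not shown that BAR itself reaches the threshold.
- The formulas are asymptotic, so $q^*$ should not be used as a finite-sample rule.

## Appendix I: Lower Bound on the Total Number of Recurrences

We write $\lesssim$ for an inequality up to a constant that does not depend on $n$, and "w.h.p." for "with probability tending to one". The lemmas hold along arbitrary parameter sequences, so distinct cases may be treated along subsequences. Under A2 we write $Z=\Sigma^{1/2}G$ with $G\sim N(0,I)$.

**Proof of (2.5).** A change of variable gives

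$$\Psi(\sigma,k)=\int_0^{\log k}\max\{1,\sigma(T^2-2y)^{-1/2}\}\,dy .$$

The integrand is nondecreasing, which gives the upper bound.

Let $k'=k^{1-\nu}$, so that $t_{k'}\le t_k+\sqrt\nu\,T$. Since $\max(\sigma,x)$ is nondecreasing in $x$,

$$\frac{\Psi(\sigma,k')}{\Psi(\sigma,k)}\ge\frac{T-t_{k'}}{T-t_k}=(1-\nu)\frac{T+t_k}{T+t_{k'}}\ge\frac{1-\nu}{1+\sqrt\nu}=1-\sqrt\nu .\qquad∎$$

**Lemma 1.** *Suppose that the spread is at least $\sigma$. For large $n$ there are a nonincreasing function $F:\mathbb R\to(0,1]$ and a fixed constant $c_2\ge0$ such that*

$$\tfrac12F(x+c_2)-n^{-2}\le P(L>x)\le2F(x-c_2)+n^{-2}\quad\text{for all }x,$$

*and $J=\sqrt{2\log(1/F)}$ is Lipschitz with constant $\{1+o(1)\}/\sigma$.*

**Proof of Lemma 1.** In cases (a) and (b), let $\lambda$ attain the relevant minimum. Let $v$ be the unit vector in the direction of $\Sigma^{1/2}(\beta_1-\lambda\beta_2)$, and consider replacing $G$ by $G+sv$ with $s>0$.

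In case (a), this leaves $\eta_2$ unchanged and raises $L^\circ:=L$ by at least $s\sigma$.

In case (b), the nearest-point property of a convex set shows that both $\eta_1$ and $\eta_1-\eta_2$ rise by at least $s\sigma$. So does

$$L^\circ:=\log\rho+u+\min\{\eta_1+\log H_0(C),\ \eta_1-\eta_2+\xi\},\tag{I.1}$$

and $|L-L^\circ|\le\log c_0$ by (2.2) and A3.

In both cases take $F(x)=P(L^\circ>x)$. We use the change of measure and Hölder argument that underlies the dimension-free Harnack inequality (F.-Y. Wang, 1997). For $p>1$,

$$F(x)\le\mathbb E\big[I(L^\circ>x+s\sigma)\,e^{sv^\top G-s^2/2}\big]\le F(x+s\sigma)^{1-1/p}\,e^{(p-1)s^2/2}.$$

In particular $F>0$ everywhere. If $J(x+s\sigma)>s$, the choice $p=J(x+s\sigma)/s$ gives $J(x)\ge J(x+s\sigma)-s$. Otherwise this inequality is trivial. Thus $J$ is $1/\sigma$-Lipschitz.

The same argument applies to a single standard normal variable, with density $\varphi$ and survival function $\bar\Phi$. It gives $\varphi\le\iota(\bar\Phi)$, where $\iota(y)=y\sqrt{2\log(1/y)}$ is concave on $(0,1)$.

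In case (c), $L=\sigma V+W$, where $V$ is a standardized sum of $q$ i.i.d. bounded variables and $W$ is independent of $V$. Cramér's theorem (Petrov, 1975, Chapter VIII, Theorem 1) states that, for $0\le x=o(\sqrt q)$,

$$P(V>x)=\bar\Phi(x)\,e^{\Lambda(x)}\big[1+O\{(1+x)/\sqrt q\}\big].$$

Here $\Lambda(x)$ is $x^3/\sqrt q$ times a fixed power series in $x/\sqrt q$ that converges near zero. Since $T=o(\sqrt q)$, we have $|\Lambda'(x)|\le o(1)\,x$ uniformly on $[0,3T]$.

Extend $\Lambda$ continuously by constants outside $[0,3T]$, and put $F_0=\bar\Phi e^\Lambda$. Because $\varphi(x)/\bar\Phi(x)\ge x_+$, the hazard rate of $F_0$ is uniformly $1+o(1)$ times that of $\bar\Phi$. By integration, $\log F_0=\{1+o(1)\}\log\bar\Phi$ uniformly. Hence $-F_0'\le\{1+o(1)\}\iota(F_0)$.

We also have

$$\tfrac12F_0(x)-n^{-2}\le P(V>x)\le2F_0(x)+n^{-2}.$$

This follows from the central limit theorem for $x\le0$ and from Cramér's theorem on $[0,3T]$. For $x>3T$, both $F_0(x)$ and $P(V>x)$ are below $n^{-2}$.

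Take $F(x)=\mathbb EF_0\{(x-W)/\sigma\}$ and $c_2=0$. Jensen's inequality gives $-F'\le\{1+o(1)\}\iota(F)/\sigma$. Since $J'=-F'/\iota(F)$, the lemma follows. ∎

**Lemma 2.** *Suppose that the spread is at least $\sigma$.*

*(i) If $n\pi\ge k\to\infty$, then $\log M>(1-\epsilon)\Psi(\sigma,k)$ w.h.p.*

*(ii) If $\sigma\to\infty$ and $\liminf\pi>0$, then $\log(M/n)>\frac12(1-\epsilon)\min(\sigma,T)^2$ w.h.p.*

**Proof of Lemma 2.** Multiplying $\sigma$ by $1-o(1)$ changes both thresholds by a factor $1-o(1)$. We may therefore assume that $J$ is $1/\sigma$-Lipschitz.

Suppose that $x_0$ is fixed, $J(x_0)\le t\le x$ and $T^2-x^2\to\infty$. Then $J(y)\le x$ at $y=x_0+\sigma(x-t)$. The number of subjects with $L_i>y-c_2$ is binomial, with mean at least $\frac12e^{(T^2-x^2)/2}-1/n\to\infty$. Given the $L_i$, the total $M$ is Poisson with mean $\sum_ie^{L_i}$. Two applications of Chebyshev's inequality give, w.h.p.,

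$$\log M\ge\sigma(x-t)+\tfrac12(T^2-x^2)-O(1).\tag{I.2}$$

(i) Fix a small $\nu\in(0,1/2)$ and put $t=t_{k^{1-\nu}}$.

If $\sigma\le(1+\nu)t$, then $\Psi(\sigma,k^{1-\nu})\le(1-\nu^2)\log k$. Since $M\ge K\ge k/2$ w.h.p., the claim follows from (2.5).

Now let $\sigma>(1+\nu)t$. We show that $J(0)\le t$ for large $n$. Otherwise $J(y)\ge(t+y/\sigma)_+$ for $y\le0$, so that $F(y)\le\exp(-t^2/2-ty/\sigma)$. This gives

$$\pi\le\mathbb E\min(1,e^L)=\int_{-\infty}^0e^yP(L>y)\,dy\le\frac{2e^{c_2}e^{-t^2/2}}{1-t/\sigma}+n^{-2}=o(k/n),$$

which contradicts $n\pi\ge k$.

Apply (I.2) with $x_0=0$ and $x=\min(\sigma,t_{k^\nu})$. By (2.5),

$$\sigma(x-t)+\tfrac12(T^2-x^2)\ge\int_t^{t_{k^\nu}}\max(\sigma,y)\,dy=\Psi(\sigma,k^{1-\nu})-\Psi(\sigma,k^\nu)\ge(1-\sqrt\nu-\nu)\Psi(\sigma,k).$$

As $\Psi(\sigma,k)\ge\log k\to\infty$, this proves (i).

(ii) Since $\pi\le P(L>y)+e^y$ for every $y$, there are fixed $x_0$ and $t$ with $J(x_0)\le t$. Put $\bar\sigma=\min(\sigma,T)$ and apply (I.2) with $x=(1-\nu)\bar\sigma$. We obtain, w.h.p.,

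$$\log(M/n)\ge\tfrac12(1-\nu^2)\bar\sigma^2-O(\bar\sigma).$$

Taking $\nu$ small proves (ii). ∎

## Appendix II: Proofs of Theorems 1 and 2

The next lemma bounds the probability of success by a sum of maximized likelihoods, the quantity introduced in coding by Shtarkov (1987).

**Lemma 3.** *Assume A1, and let $\mathcal F$ be a finite set of values of $\beta_1$ with distinct supports. There is a constant $B$, depending only on the frailty law and $\gamma$, such that for every procedure, every integer $l\ge0$ and every $m\ge0$,*

$$\sum_{\beta_1\in\mathcal F}P_{\beta_1}(\widehat S=S_1,\ K\le l,\ M\le e^m)\le\{1+Bn(1+m)\}^l .$$

**Proof of Lemma 3.** Put $B_i=\sup_uf(u\mid\xi_i)$ and

$$B=\mathbb EB_i=\int\sup_u\{f_\phi(u)g(\xi+\gamma u)\}\,d\xi .$$

Both $f_\phi$ and $g$ are bounded and have exponentially decaying tails. Also, $|u|+|\xi+\gamma u|\ge|\xi|/(1+|\gamma|)$. Hence $B<\infty$.

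For an integer $y\ge1$ we have $\int\exp(yx-e^x)\,dx/y!=1/y$. So (2.3) gives $P(N_i=y\mid O_i)\le B_i/y$, whatever the value of $\beta_1$.

Condition on $O_1,\dots,O_n$. Given the counts as well, the law of $\widehat S$ is free of $\beta_1$, and the probabilities of the distinct supports sum to at most one. The conditional version of the sum in the lemma is therefore at most

$$\sum_{(y_1,\dots,y_n)}\ \prod_{i:y_i\ge1}\frac{B_i}{y_i}\le\sum_{|U|\le l}\ \prod_{i\in U}B_i(1+m).$$

The first sum is over count vectors with at most $l$ non-zero entries, each at most $e^m$. The second is over subsets $U$ of the subjects. The $B_i$ are independent, so the expectation is at most

$$\sum_{j\le l}\binom nj\{B(1+m)\}^j\le\{1+Bn(1+m)\}^l .\qquad∎$$

**Proof of Theorem 1.** Take $m=(1-\epsilon)\Psi(\sigma,k)$ and $l=\lfloor k/4\rfloor$. Since $m\le nT$, we have $1+Bn(1+m)\le n^3$ for large $n$. Also $|\mathcal F|=n^k$. By Lemma 3, the event $K\le l$ contributes at most $n^{-k/4}$ to the average.

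It remains to show that $P(K>l,\ \log M\le m)\to0$ along every sequence of members of $\mathcal F$. If $n\pi\le k/\log k$, Markov's inequality gives $P(K>l)\le4/\log k$. Otherwise Lemma 2(i) applies with $k/\log k$ in place of $k$ and $\epsilon/2$ in place of $\epsilon$. Since $\Psi(\sigma,k/\log k)\sim\Psi(\sigma,k)$, it gives $P(\log M\le m)\to0$. ∎

**Lemma 4.** *Under A1 and A2, the Fisher information about $\beta_{1j}$ in $(O,N)$ satisfies*

$$I_j\lesssim\pi\log^3(e^2/\pi).$$

**Proof of Lemma 4.** Define

$$V=-\frac{\partial}{\partial u}\log f(u\mid\xi)=-\frac{f_\phi'(u)}{f_\phi(u)}+\gamma(\mathcal E-1).$$

The first term is $u/\phi^2$ for normal frailty and $(e^u-1)/\phi$ for gamma frailty. Thus $V$ has a fixed subexponential law, is independent of $Z$, and satisfies $\mathbb E(V\mid O)=0$. As in Stam (1959), differentiating (2.3) shows that the score is $Z_j\,\mathbb E(V\mid O,N)$.

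Let $P_1=P(N\ge1\mid O)$ and $P_0=1-P_1$. We have

$$\mathbb E\{VI(N=0)\mid O\}=-\mathbb E\{VI(N\ge1)\mid O\}.$$

By the Cauchy–Schwarz inequality, the square of this quantity is at most $\min(P_0,P_1)\,\mathbb E(V^2\mid O)$, and $\min(P_0,P_1)\le2P_0P_1$. We use this bound on $\{N=0\}$ and Jensen's inequality on $\{N\ge1\}$. Hölder's inequality then gives

$$I_j\le\mathbb E\big[Z_j^2V^2\{I(N\ge1)+2P_1\}\big]\le3\|Z_j^2V^2\|_p\,\pi^{1-1/p}\lesssim p^3\pi^{1-1/p}.$$

Take $p=\log(e^2/\pi)$. ∎

**Proof of Theorem 2.** Let $b_n$ be the accuracy in the statement. Suppose that the infimum is at least some fixed $p_0>0$ along a subsequence. Then the bound on $M$ holds with probability at least $p_0$ at every point of $\mathcal I$.

In part (1), use (2.5) to choose a fixed $\alpha'\in(0,\alpha)$ with $\Psi(\sigma,n^{\alpha'})\ge(1-\epsilon/2)\Psi(\sigma,n^\alpha)$. Lemma 2(i) forces $\sup_{\mathcal I}n\pi\le n^{\alpha'}$ eventually. In part (2), Lemma 2(ii) forces $\sup_{\mathcal I}\pi\to0$.

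In both parts, Lemma 4 gives $b_n^2\bar I\to0$, where $\bar I=\sup_{\mathcal I}nI_j$. By the Cauchy–Schwarz inequality, the derivative in $\beta_{1j}$ of the probability of any event is at most $\bar I^{1/2}$ in absolute value.

Take a fixed number $m>1/p_0$ of points of $\mathcal I$, spaced $3b_n$ apart. The $m$ events that $\widetilde\beta$ lies within $b_n$ of each point are disjoint. Under the first point, each has probability at least $p_0-o(1)$. Their probabilities then sum to more than one, a contradiction. ∎

## Appendix III: Upper Bound on the Total Number of Recurrences

Assume A1–A4 and write $\sigma=\sigma_*$. Let $G^\parallel$ be the projection of $G$ on a plane that contains $\Sigma^{1/2}\beta_1$ and $\Sigma^{1/2}\beta_2$. Let $v$ be the unit vector from case (b) of Lemma 1. Put

$$X=\min(\eta_1,\eta_1-\eta_2),\qquad F_X(y)=P(X>\sigma y),\qquad z=-\frac{\log\rho}\sigma\ge0 .$$

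A minimum is at most any convex combination, so $X\le\sigma v^\top G$.

We first check the two sufficient conditions stated after A4. As a function of $G^\parallel$, $X$ is Lipschitz with constant at most $\sigma+\|\beta_2\|_\Sigma$, and it is at least $2\sigma$ at the point $2v$. If $\|\beta_2\|_\Sigma\le n^{o(1)}\sigma$, then $X>\sigma$ on a disc of radius $n^{-o(1)}$ about $2v$, which has probability $n^{-o(1)}$. If $\eta_1$ or $\eta_1-\eta_2$ is uncorrelated with $\eta_2$, then that variable has variance $\sigma^2$, and independence gives $F_X(1)\ge\bar\Phi(1)/2$.

We need three properties of $F_X$ and of its hazard rate $\ell=-F_X'/F_X$.

First, $F_X$ is log-concave. This holds because $X$ is concave in $G$ and marginals of log-concave functions are log-concave (Prékopa, 1973).

Second, in polar coordinates $X=|G^\parallel|\,\chi(\vartheta)$ with $\chi\le\sigma$. For $y>0$,

$$F_X(y)=\frac1{2\pi}\int_{\chi>0}\exp\Big\{-\frac{\sigma^2y^2}{2\chi(\vartheta)^2}\Big\}\,d\vartheta ,$$

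so $\ell(y)\ge y$.

Third, $J_X=\sqrt{2\log(1/F_X)}$ is 1-Lipschitz by the proof of Lemma 1, and $J_X(1)=o(T)$ by A4. Since $\ell=J_XJ_X'$, we obtain, uniformly in $y>0$,

$$y\le\ell(y)\le J_X(y)\le y+o(T).\tag{III.1}$$

By (I.1), $W_-\le L-(X-\sigma z)\le W_+$, where

$$W_-=u-\log c_0+\min\{\log H_0(C),\xi\},\qquad W_+=u+\log c_0+\max\{\log H_0(C),\xi\}.$$

These variables have fixed laws and are independent of $Z$. Because the frailty is normal, $\mathbb Ee^{sW_+}<\infty$ for every $s\ge0$. Consequently

$$F_X(z)\lesssim\pi\le\mathbb Ee^L\lesssim e^{\sigma^2/2-\sigma z}.$$

Using (III.1) and $\sigma\ge T/c_0$, we conclude that whenever $n\pi\ge1$,

$$\sqrt{2\log(1/\pi)}-o(T)\le z\lesssim\sigma.\tag{III.2}$$

Suppose that $n\pi\ge1$ and $z>0$. Let $0\le\Delta\le T$ and $y=z+\Delta$. Bounding $\log F_X$ by its tangent at $y$ gives

$$P(L>x)\le\mathbb EF_X\Big(z+\frac{x-W_+}\sigma\Big)\le F_X(y)\,e^{\ell(y)\Delta-\ell(y)x/\sigma}\ \mathbb Ee^{\ell(y)W_+/\sigma}.$$

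The last factor is bounded, since $\ell(y)\lesssim\sigma$. By (III.1), $F_X(y)\le F_X(z)e^{-z\Delta-\Delta^2/2}$. Hence, for $x\ge0$,

$$P(L>x)\lesssim\pi\exp\big\{\tfrac12\Delta^2+o(T)\Delta-xy/\sigma\big\}.\tag{III.3}$$

Finally, $\pi$ is continuous and increasing in $\rho$. It tends to zero as $\rho\to0$, and it is at least $n^{-o(1)}$ at $\rho=1$. So for every admissible $k$ and all large $n$, some $\rho\le1$ gives $n\pi=k$.

**Lemma 5.** *Assume A1–A4 and let $k$ be admissible.*

*(i) If $n\pi\le k$, then $\log M<(1+\epsilon)\Psi(\sigma,k)$ w.h.p.*

*(ii) If $n\pi\ge k$, then $\mathbb E\,\omega(N)^2/(n\pi^2)\lesssim\sigma^2/(k\log n)$.*

**Proof of Lemma 5.** (i) The total $M$ is stochastically increasing in $\rho$, so we may assume that $n\pi=k$. Put

$$\Delta=\{\min(\sigma,T)-t_k\}_+,\qquad y=z+\Delta,\qquad s=\min(1,y/\sigma).$$

By (III.2), $z\ge t_k-o(T)>0$. Hence $y\ge\min(\sigma,T)-o(T)$, and so

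$$1/s\le\{1+o(1)\}\max(1,\sigma/T).$$

Also $T\Delta\le T^2-t_k^2=2\log k$. Thus (III.3) gives $nP(e^{sL}>w)\le Q/w$ for all $w\ge1$, where $Q\ge k$ and

$$\log Q=\{1+o(1)\}(\log k+\Delta^2/2).$$

It follows that $P(\max_ie^{sL_i}>Q^2)\le1/Q$ and

$$\mathbb E\sum_iI(L_i>0)\min(e^{sL_i},Q^2)\le Q(1+2\log Q).$$

By Markov's inequality and $s\le1$, w.h.p.

$$\sum_{i:L_i>0}e^{L_i}\le\Big(\sum_{i:L_i>0}e^{sL_i}\Big)^{1/s}\le(Q\log^2Q)^{1/s}.$$

The sum of $e^{L_i}$ over the remaining subjects has mean at most $n\,\mathbb E\min(1,e^L)\le2k$. Given the $L_i$, the mean of $M$ is $\sum_ie^{L_i}$, so Markov's inequality yields $\log M\le\{1+o_p(1)\}s^{-1}\log Q$. By (2.4), $s^{-1}\log Q\le\{1+o(1)\}\Psi(\sigma,k)$.

(ii) Use $\omega(N)\le N$ when $L\le0$, and $\omega(N)\le1+L+Ne^{-L}$ when $L>0$. This gives

$$\mathbb E\{\omega(N)^2\mid L\}\lesssim\min(1,e^L)+L_+^2 .\tag{III.4}$$

Let $c_1$ be the constant in the definition of admissibility.

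If $\pi\le n^{-c_1/3}$, then $z\gtrsim T$ by (III.2). So (III.3) with $\Delta=0$ gives $\mathbb EL_+^2\lesssim\pi\sigma^2/T^2$. Since $\mathbb E\min(1,e^L)\le2\pi$ and $\sigma\gtrsim T$, we get $\mathbb E\,\omega(N)^2\lesssim\pi\sigma^2/\log n$. The claim follows from $n\pi\ge k$.

If $\pi>n^{-c_1/3}$, then $n\pi^2\ge kn^{c_1/3}$. Also $L\le\sigma v^\top G+W_+$, so (III.4) gives $\mathbb E\,\omega(N)^2\lesssim\sigma^2$. The claim follows in this case too. ∎

## Appendix IV: Proof of Theorem 3

We keep the notation of Appendix III.

**Lemma 6.** *Assume A1–A4. If $k$ is admissible and $n\pi\ge k$, then*

$$\|\widehat\beta_1-\beta_1\|_\infty=O_p\Big(\sigma\sqrt{\frac{\log(nd)}{k\log n}}\Big).$$

**Proof of Lemma 6.** For a Poisson variable $N$ with mean $\mu$,

$$\frac{d}{d\mu}\mathbb E\,\omega(N)=\mathbb E\frac1{N+1}=\frac{1-e^{-\mu}}\mu .$$

The derivative of $\mathbb E\{\omega(N)\mid L\}$ with respect to $L$ is therefore $P(N\ge1\mid L)$.

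For fixed $(u,C,\mathcal E)$, (2.2) shows that $L$ is a Lipschitz function of $Z$. Its gradient is $\beta_1-\delta\kappa(Y)\beta_2$ almost everywhere, and $0\le\kappa\le c_0^2$ by A3. Stein's identity, $\mathbb E\{\Sigma^{-1}Zf(Z)\}=\mathbb E\nabla f(Z)$ for Lipschitz $f$, now gives $\mathbb EU=\mathbb EV$, where

$$U=\Sigma^{-1}Z\,\omega(N),\qquad V=I(N\ge1)\{\beta_1-\delta\kappa(Y)\beta_2\}.$$

By (2.6),

$$\widehat\beta_1-\beta_1=\frac1K\Big\{\sum_i(U_i-\mathbb EU)-\sum_i(V_i-\mathbb EV)\Big\},$$

and $K/(n\pi)\to1$ in probability.

The second sum is a combination of $\beta_1$ and $\beta_2$ with two centred scalar coefficients of variance $O(n\pi)$. Its sup norm is $O_p(\sqrt{n\pi})$.

For the first sum, write $U=\Sigma^{-1/2}(G^\parallel+G^\perp)\,\omega(N)$. The rows of $\Sigma^{-1/2}$ have norm at most one, and the vectors $G_i^\perp$ are independent of the counts. Given the counts, each coordinate of $\sum_i\Sigma^{-1/2}G_i^\perp\omega(N_i)$ is centred normal with variance at most $\sum_i\omega(N_i)^2$. Its sup norm is therefore

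$$O_p\Big(\sqrt{n\,\mathbb E\,\omega(N)^2\,\log(2d)}\Big).$$

The centred sum of the $G_i^\parallel\omega(N_i)$ has expected squared Euclidean norm at most $n\,\mathbb E\{|G^\parallel|^2\omega(N)^2\}$. By (III.4), $\mathbb E\{\omega(N)^2\mid G\}\lesssim\sigma^2(1+|G^\parallel|^2)$. Also $P(|G^\parallel|>3T)=n^{-9}$. Splitting at $|G^\parallel|=3T$ gives

$$\mathbb E\{|G^\parallel|^2\omega(N)^2\}\le9T^2\,\mathbb E\,\omega(N)^2+O(\sigma^2n^{-2}).$$

Collecting the terms,

$$\|\widehat\beta_1-\beta_1\|_\infty=O_p\Big(\sqrt{\frac{\log(nd)\,\mathbb E\,\omega(N)^2}{n\pi^2}}+\frac\sigma{k\sqrt n}+\frac1{\sqrt k}\Big).$$

Lemma 5(ii) completes the proof. ∎

**Proof of Theorem 3 (1) and (2).** By (2.5), there is a fixed $\nu>0$ such that $k'=k^{1+\nu}$ is admissible and $\Psi(\sigma,k')\le(1+\epsilon/3)\Psi(\sigma,k)$.

If $n\pi\ge k'$, Lemma 6 bounds the error by $O_p(bk^{-\nu/2})$, so $P(\mathcal A)\to1$. If $n\pi\le k'$, Lemma 5(i) with $\epsilon/3$ gives $\log M<(1+\epsilon)\Psi(\sigma,k)$ w.h.p. Together these cases prove (1).

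For (2), choose $\rho$ so that $n\pi=k'$. Both conclusions then hold. ∎

**Proof of Theorem 3 (3).** For $j\notin S_2$, the variable $(\Sigma^{-1}Z)_j$ is independent of $\eta_2$, and hence of $\delta$. Given the $\delta_i$, the statistic that defines $\widehat S_2$ is centred normal with variance at most $1/n$. The probability of any false selection is at most $2d(nd)^{-2}$.

By (2.2), $\delta=I\{\xi-\log H_0(C)\le\eta_2\}$. The variable $\xi-\log H_0(C)$ has a fixed density $g_0$. This density is a convolution with $g$, so it is bounded, continuous and positive. Stein's identity gives

$$\mathbb E\{(\Sigma^{-1}Z)_j\,\delta\}=\beta_{2j}\,\mathbb Eg_0(\eta_2),\qquad \mathbb Eg_0(\eta_2)\gtrsim P(|\eta_2|\le1)\gtrsim(1+|S_2|)^{-1/2}.$$

The summands are uniformly sub-Gaussian, so all $d$ statistics are simultaneously within $O_p(\sqrt{\log(nd)/n})$ of their means. By assumption, for $j\in S_2$ the absolute means are of larger order than both this error and the selection threshold. Hence $\widehat S_2=S_2$ w.h.p. ∎
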